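# Optimal error and size-independent synchronization of unstable systems over networks with uncertain links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical, unstable, noise-driven Lur'e systems that observe one another only through relative outputs measured over uncertain links. We ask how well they can be synchronized by a protocol that may act on the full state and may share the link measurements over a reliable channel. The answer is expressed by a distance on the graph, the least solution of $D_{ij}=1+\theta R_{ij}(s/D)$. Here $R_{ij}$ is effective resistance, $s$ lists the signal-to-noise ratios of the links, and $\theta$ is a single-link threshold. For single-output linear components without unit-circle eigenvalues, and for a class of scalar Lur'e components, the least mean square error achievable by a linear protocol between any two nodes of any network equals $D_{ij}$, up to factors independent of the network. For other Lur'e components satisfying a dissipation inequality, the lower and upper bounds hold with different values of $\theta$. For linear components, bounded degrees and comparable links, we then characterize exactly when a linear protocol that passes information a bounded number of hops per step can keep the error independent of the network size. On vertex-transitive graphs of degree $\Delta$ with identical links, this is possible if and only if $s\Delta/2$ exceeds the single-link threshold and the diameter is logarithmic. No spectral gap is needed. For linear components and Gaussian link noise, the converse results also cover nonlinear protocols.

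## I. Introduction

The ability of a network to synchronize unstable systems is usually measured by its extreme nonzero Laplacian eigenvalues $\lambda_2$ and $\lambda_N$ [1], [2]. Diwadkar and Vaidya [3], [4] extended this description to Lur'e systems with random link weights. Their sufficient condition does not depend on the network size, and they used it to study the tradeoff between component dynamics, link uncertainty, the number of neighbors and the dimension of a torus. Related conditions are known for integrators [5] and for linear agents [6], [7]. Li and Chen [7] note that the conservatism of their condition is unclear for unstable agents. These results all concern diffusive coupling. They do not separate the limitations of the network from those of that particular protocol.

For a single uncertain channel, the limitation is known exactly [8]–[10]. For networks with additive noise of fixed intensity, effective resistance gives the optimal error of static estimation from relative measurements [11], and the coherence of marginally stable agents on a torus depends on its dimension [12]. Multiplicative noise on lattices is studied in [13]. With unstable components and uncertain links, the noise on each link is proportional to the synchronization error across it, and that error depends on the noise on all other links.

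In this paper we solve this closed loop, and we obtain two main results.

1. One equation for effective resistances bounds the optimal error of every pair of nodes from below and from above (Theorem 10). The bounds match, up to constants independent of the network, for the two classes of components in Remark 4. For these classes and for all linear components, two nodes can be synchronized exactly when they lie in a subgraph whose spanning tree packing number exceeds the single-link threshold (Corollary 11).
2. For linear components on networks with bounded degrees and comparable links, we give a necessary and sufficient condition for size-independent error when information travels at bounded speed (Theorem 13). On vertex-transitive graphs with identical links, it involves only the degree, the link quality and the diameter (Theorem 15).

Our protocols are richer than diffusive coupling, because they may share measurements reliably. The lower bounds hold for all linear protocols, and hence for the coupling of [3]. For nonlinear protocols we prove them only for linear components with Gaussian link noise.

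Several tools come from other areas. The packing number, or strength, is that of Tutte and Nash-Williams [14], [15]. It also gives the secret key capacity of a pairwise network [16]. The variational argument in Lemma 9 adapts the maximum entropy scaling of spanning trees [17], and related hierarchies of dense subgraphs appear in [18]. The weighted resistance of Section IV is modeled on Lyons's branching number [19]. We also use nested information [20] and averaging over geodesics [21].

Section II treats one link. Section III gives the error bounds for networks, and Section IV treats local communication. Section V specializes to tori and other vertex-transitive graphs, and Section VI concludes. Longer proofs are in the Appendix.

## II. Synchronization over a Single Uncertain Link

This section introduces the threshold through which the component dynamics enter our results.

### A. Problem Formulation

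Each component has the form
$$x_{t+1}=F(x_t,t)+u_t+\epsilon v_t,\qquad y_t=Cx_t,\qquad F(x,t)=Ax-B\phi(Cx,t).\tag{1}$$
Here $x,u\in\mathbb R^n$, $y\in\mathbb R^m$ and $0<\epsilon\le1$. The $v_t$ are i.i.d. zero mean Gaussian vectors with covariance $R_v\succ0$. We write $\rho(\cdot)$ for the spectral radius and $\|x\|_P^2=x^\top Px$. The following assumption is in force throughout.

**Assumption 1.** The pair $(A,C)$ is detectable, $C$ has full row rank, and $\rho(A)>1$. The function $\phi$ is globally Lipschitz in $y$, and $\phi(y,t)=o(|y|)$ as $y\to0$ for each $t$.

Thus $A$ is the linearization at the origin. The component is *linear* if $\phi=0$.

**Definition 2.** A number $\theta>0$ is *admissible* if there are $G$, $P\succ0$ and $\beta\in(0,1)$ such that, for all $x,x',t$,
$$\|F(x,t)-F(x',t)-GC(x-x')\|_P^2+\theta^{-1}\|GC(x-x')\|_P^2\le\beta\|x-x'\|_P^2.\tag{2}$$
The *threshold* $\theta_*$ is the infimum of the numbers that are admissible for the linear component $(A,C)$.

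Inequality (2) certifies that two components synchronize over one link with signal-to-noise ratio $\theta$. For incrementally sector-bounded $\phi$, the stochastic Positive Real Lemma of [3] gives a sufficient matrix inequality for it.

It is known that $\theta_*=\rho(A)^2-1$ if $C$ is invertible, and that $\theta_*=\prod_l\max(1,|\lambda_l(A)|^2)-1$ if $m=1$ [8], [9].

### B. The Critical Covariance

Define
$$\mathcal T_{G,\theta}(X)=(A-GC)X(A-GC)^\top+\theta^{-1}GCXC^\top G^\top .$$
By the standard Lyapunov criterion for positive maps, $\theta$ is admissible for the linear component if and only if $\rho(\mathcal T_{G,\theta})<1$ for some $G$.

**Lemma 3.** We have $0<\theta_*<\infty$, and there is a nonzero matrix $\Sigma$ with $0\preceq\Sigma\preceq2R_v$ such that
$$\mathcal T_{G,\theta_*}(\Sigma)\succeq\Sigma\quad\text{for every }G.\tag{3}$$

*Proof.* Detectability gives $\theta_*<\infty$. For $X\succ0$, completing the square shows that $\mathcal T_{G,\theta}(X)$ has a least value over $G$, namely
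$$g(X)=AXA^\top-\tfrac{\theta}{1+\theta}AXC^\top(CXC^\top)^{-1}CXA^\top\succeq\tfrac1{1+\theta}AXA^\top .$$
Hence $\theta_*\ge\rho(A)^2-1>0$.

Fix $\theta<\theta_*$, and set $X_0=I$ and $X_{l+1}=g(X_l)+I$. This sequence increases because $g$ is monotone. A finite limit $X$ would satisfy $\mathcal T_{G,\theta}(X)\prec X$ for some $G$, making $\theta$ admissible. So $\operatorname{tr}X_l\to\infty$.

For every $G$ we have $X_l\preceq\mathcal T_{G,\theta}(X_l)+I$. A limit point $\Sigma_\theta$ of $X_l/\operatorname{tr}X_l$ therefore satisfies $\Sigma_\theta\preceq\mathcal T_{G,\theta}(\Sigma_\theta)$ for every $G$. Take a limit point as $\theta\uparrow\theta_*$ and rescale. ∎

**Remark 4.** Our bounds will match for two classes of components.

* **(a)** Linear components with $m=1$ and no eigenvalue of $A$ on the unit circle.
* **(b)** Scalar components $F(x,t)=ax-\phi(x,t)$ with $C=1$ and $a>1$, where the difference quotients of $\phi$ lie in $[0,2/a]$.

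In class (b), $\theta_*=a^2-1$, and the gain $G=a-1/a$ gives
$$|F(x,t)-F(x',t)-G(x-x')|\le|x-x'|/a.\tag{4}$$
Thus every $\theta>\theta_*$ is admissible in class (b), as it is for every linear component.

## III. Synchronization of Networks with Uncertain Links

We now connect $N$ components and bound the best achievable error of each pair.

### A. Modeling Uncertain Links

Place copies of (1), with independent noises $v^k$, at the nodes of a connected simple graph $(V,E)$ with $N\ge2$ nodes. Write $x^{ij}=x^i-x^j$, and likewise for other node signals. Orient each link $e=(i,j)$ arbitrarily. Put $x^e=x^{ij}$ and $\ell_e=\delta_i-\delta_j$, where $\delta_i$ is the $i$th unit vector of $\mathbb R^N$.

As in [3], link $e$ delivers $(\mu_e+\xi_e(t))y^e_t$, where $\mu_e>0$. The vectors $\xi(t)$ are i.i.d. and independent of $v$. Their entries are uncorrelated, with mean zero and variances $\sigma_e^2>0$. After division by $\mu_e$, the measurement is
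$$z^e_t=y^e_t+\nu^e_t .$$
Let $s_e=\mu_e^2/\sigma_e^2$ be the signal-to-noise ratio, which is the mean weight divided by the coefficient of dispersion. The noise $\nu_t$ has mean zero given the past, and
$$\mathbb E\,\nu_t^e(\nu_t^f)^\top=0\quad(e\ne f),\qquad \mathbb E\,\nu_t^e(\nu_t^e)^\top=s_e^{-1}\,\mathbb E\,y_t^e(y_t^e)^\top.\tag{5}$$
We call these *multiplicative links*. We also consider *Gaussian links*, for which the $\nu^e_t$ are independent zero mean Gaussian vectors, independent of $v$, with the covariances (5).

### B. Formulation of the Synchronization Problem

A *protocol* chooses $u_t$ as a function of $z_0,\dots,z_t$, with finite second moments. It is *linear* if these functions are linear. Memory and time-varying gains are allowed.

**Definition 5.** The *error* of a pair $i\ne j$ under a protocol is
$$J_{ij}=\sup_{0<\epsilon\le1}\ \sup_{t\ge0}\ \epsilon^{-2}\,\mathbb E|x^i_t-x^j_t|^2,$$
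where all components start at the origin.

**Remark 6.** This is the noise coefficient in the definition of mean square synchronization in [3]. Other initial states are covered by (9) below. For linear components, multiplicative links and a time-invariant linear protocol, they are covered automatically. Indeed, $J_{ij}$ is then the sum over time of the mean square responses to an initial state of covariance $I\otimes R_v$.

The lower bounds use the following assumption.

**Assumption 7.** Either the links are multiplicative and the protocol is linear, or the links are Gaussian and the component is linear.

Nonlinear protocols can exploit a particular law of multiplicative noise [22], which is why the first case excludes them.

### C. The Synchronization Distance

For conductances $c\in[0,\infty)^E$, let $L_c=\sum_ec_e\ell_e\ell_e^\top$. The effective resistance is $R_{ij}(c)=(\delta_i-\delta_j)^\top L_c^+(\delta_i-\delta_j)$ if links of positive conductance connect $i$ and $j$, and is $\infty$ otherwise. It is continuous, nonincreasing and homogeneous of degree $-1$ in $c$.

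We use Kirchhoff's theorem [19]. On a connected graph, $c_eR_e(c)$ is the probability that $e$ belongs to a random spanning tree $T$ drawn with probability proportional to $\prod_{f\in T}c_f$.

**Definition 8.** The *synchronization distance* $D(\theta)$ is the least solution, with values in $[1,\infty]$, of
$$D_{ij}=1+\theta R_{ij}(c),\qquad c_e=s_e/D_e.\tag{6}$$

The right side of (6) is monotone and continuous in $D$. Iteration from $D\equiv1$ therefore converges to $D(\theta)$. It also shows that any $Z\ge1$ with $Z_{ij}\ge1+\theta R_{ij}(s/Z)$ for all pairs satisfies $Z\ge D(\theta)$.

The *strength* of a set $U\subseteq V$ with at least two nodes is
$$\mathcal S(U)=\min_{\mathcal P}\frac{\sum\{s_e: e\text{ joins two different parts of }\mathcal P\}}{|\mathcal P|-1},\tag{7}$$
where $\mathcal P$ runs over the partitions of $U$ into at least two parts. It equals the fractional packing number of spanning trees of $U$ under the capacities $s_e$, and it is computable in polynomial time [14], [15].

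**Lemma 9.**

1. $D_{ij}(\theta)<\infty$ if and only if $i$ and $j$ lie in a set $U$ with $\mathcal S(U)>\theta$.
2. If $D(\theta)\le\bar D<\infty$ for all pairs, then $D(\theta')\le2\bar D$ for $\theta'=\theta(1+1/(2\bar D))$.

*Proof.* See the Appendix.

### D. Bounds on the Synchronization Error

Given $\theta$ and $G$, let $c=s/D(\theta)$ and define the memoryless protocol
$$u_t=-(L_c^+\otimes G)\sum_{f\in E}c_f\,\ell_f\otimes z^f_t .\tag{8}$$
It applies the single-link gain to a weighted least squares estimate of the outputs.

**Theorem 10.** The following hold for every network and every pair $i\neq j$.

1. Under Assumption 7, $J_{ij}\ge(\operatorname{tr}\Sigma)\,D_{ij}(\theta_*)$.
2. Let $\theta$ be admissible, with $G,P,\beta$ as in (2). For either link model and all initial states, protocol (8) gives, whenever $D_{ij}(\theta)<\infty$,
$$\mathbb E\|x^{ij}_t\|_P^2\le D_{ij}(\theta)\Big(\beta^t\max_{k,l}\|x^{kl}_0\|_P^2+\frac{2\epsilon^2\operatorname{tr}(PR_v)}{1-\beta}\Big).\tag{9}$$
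3. For components of class (a) or (b), protocol (8) with $\theta=\theta_*$ and a suitable $G$ gives $J_{ij}\le K D_{ij}(\theta_*)$. The constant $K$ depends only on the component and $R_v$.

*Proof.* Part 1 is proved in the Appendix.

*Part 2.* Work in one connected component of the links with $c_e>0$. Let $\iota_k(f)=c_f\ell_f^\top L_c^+\delta_k$. Then $\iota_{ij}=\iota_i-\iota_j$ is the unit current from $i$ to $j$, so
$$\sum_f\iota_{ij}(f)\ell_f=\delta_i-\delta_j,\qquad \sum_f\iota_{ij}(f)^2/c_f=R_{ij}(c).$$
The first identity gives
$$u^{ij}_t=-G\Big(y_t^{ij}+\sum_f\iota_{ij}(f)\nu^f_t\Big).$$
Each pair thus behaves like two components joined by one noisy link. Put $M_{ij,f}=\iota_{ij}(f)^2/s_f$. The second identity and (6) give
$$\theta\sum_fM_{ij,f}D_f=D_{ij}-1.\tag{10}$$

Let $V_t^{ij}=\mathbb E\|x_t^{ij}\|_P^2$, $q_t^{ij}=\mathbb E\|GCx_t^{ij}\|_P^2$ and $b=2\epsilon^2\operatorname{tr}(PR_v)$. By (2) and (5),
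$$V^{ij}_{\tau+1}+\theta^{-1}q^{ij}_\tau\le\beta V^{ij}_\tau+\sum_fM_{ij,f}\,q^f_\tau+b.\tag{11}$$
Fix $t$. Put $Q^{ij}=\sum_{\tau<t}\beta^{t-1-\tau}q^{ij}_\tau$ and $b_t=\beta^t\max_{k,l} V_0^{kl}+b/(1-\beta)$. Summing (11) with the same weights gives
$$V_t^{ij}+\theta^{-1}Q^{ij}\le b_t+\sum_fM_{ij,f}Q^f .$$
Let $\bar q=\max_fQ^f/(\theta D_f)$, attained at a link $e$. For the pair $e$, this inequality and (10) give $\bar qD_e\le b_t+\bar q(D_e-1)$, so $\bar q\le b_t$. For a general pair they then give
$$V^{ij}_t\le b_tD_{ij},\tag{12}$$
which is (9).

*Part 3.* We show that $p^{ij}_t=\mathbb E(y_t^{ij})^2$ satisfies
$$p_t^{ij}\le b'\epsilon^2+\sum_{l=0}^{t-1}h_l\sum_fM_{ij,f}\,p^f_{t-1-l},\qquad h_l\ge0,\quad\sum_{l\ge0}h_l\le\theta_*,\tag{13}$$
where $b'$ does not depend on the network. In class (b) this follows from (4), with $h_l=G^2a^{-2l}$ and $b'=2R_v/(1-a^{-2})$.

In class (a), let $X\succeq0$ be the stabilizing solution of the Riccati equation
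$$X=\min_{G}\big[(A-GC)X(A-GC)^\top+GG^\top\big],$$
and let $G$ attain the minimum. The first inequality in (13) holds with $h_l=(C(A-GC)^lG)^2$. These numbers sum to $\theta_0=CXC^\top$, which is positive since $G\ne0$. For every $G'$ we have $\mathcal T_{G',\theta_0}(X)\succeq X$. So $\theta_0$ is not admissible, and $\theta_0\le\theta_*$.

Induction in (13), using (10), gives $p_t^{ij}\le b'\epsilon^2D_{ij}$. This settles class (b). In class (a), $x^{ij}$ is the state of the stable system $A-GC$ driven by white noise of variance $O(\epsilon^2D_{ij})$, which gives the claim. ∎

In class (b) the constants are explicit. With multiplicative links, the optimal error over linear protocols satisfies
$$2R_v\,D_{ij}(a^2-1)\le\inf J_{ij}\le\frac{a^2}{a^2-1}\,2R_v\,D_{ij}(a^2-1).$$

**Corollary 11.** Suppose that every $\theta>\theta_*$ is admissible, and consider the protocols allowed by Assumption 7.

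1. Some protocol makes $J_{ij}$ finite if and only if $i$ and $j$ lie in a set of strength greater than $\theta_*$. All errors can be made finite if and only if $\mathcal S(V)>\theta_*$.
2. The errors can be bounded uniformly over a family of networks if and only if the distances $D_{ij}(\theta_*)$ are uniformly bounded.

*Proof.* Necessity follows from Theorem 10(1) and Lemma 9(1), whose proof gives $U=V$ when all distances are finite. For sufficiency, apply Theorem 10(2) with $\theta$ slightly larger than $\theta_*$, as Lemma 9 permits. ∎

### E. Small Gain Interpretation

Under (8), the nonnegative matrix $M=(M_{e,f})$ maps the signal powers on the links to the noise powers seen by their endpoints. When all distances are finite, (10) gives the small gain condition $\theta\rho(M)<1$. The conductances $c$ balance this loop by giving less weight to links whose endpoints are poorly synchronized. By Corollary 11, $1-\theta_*/\mathcal S(V)$ is an exact synchronization margin for the components covered there.

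## IV. Size-Independent Synchronization with Local Communication

Protocol (8) uses all current measurements at every node. We now limit the speed of information.

### A. A Necessary and Sufficient Condition

Let $\operatorname{dist}(k,f)$ be the graph distance from node $k$ to the nearer endpoint of link $f$.

**Definition 12.** A protocol has *range* $r\in\mathbb N$ if $u^k_t$ depends only on the measurements $z^f_\tau$ with $\tau\le t$ and $\operatorname{dist}(k,f)<r(t-\tau+1)$.

Diffusive coupling has range 1. A *flow* is a function $\psi:E\to\mathbb R$, and its divergence is $\operatorname{div}\psi=\sum_f\psi(f)\ell_f$. For $\alpha>0$ define
$$R^\alpha_{ij}=\min\Big\{\sum_fe^{2\alpha\operatorname{dist}(\{i,j\},f)}\psi(f)^2:\ \operatorname{div}\psi=\delta_i-\delta_j\Big\}.$$
This is the effective resistance when link resistances grow exponentially with the distance from the terminals. It is small only if current can spread quickly away from both.

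Let $h=\lfloor(\operatorname{dist}(i,j)-1)/2\rfloor$. The links leaving the ball of radius $h$ around $i$ carry total flow one, and their distance from both terminals is at least $h$. The Cauchy–Schwarz inequality gives
$$R_{ij}^\alpha\ge e^{\alpha(\operatorname{dist}(i,j)-2)}/|E|.\tag{14}$$

**Theorem 13.** Consider a family of networks with degrees at most $\Delta$ and with $0<s_-\le s_e\le s_+<\infty$.

1. Under Assumption 7, every protocol of range $r$ has $J_{ij}\ge\kappa R^\alpha_{ij}$, where $\alpha=\ln\rho(A)/(2r)$. The constant $\kappa>0$ depends only on $A,C,R_v$ and $s_+$.
2. Let the component be linear, with either link model. There are linear protocols of one fixed range whose errors are uniformly bounded if and only if
$$\sup D_{ij}(\theta_*)<\infty\qquad\text{and}\qquad\sup R^\alpha_{ij}<\infty\ \text{ for some }\alpha>0.\tag{15}$$
The suprema are over all networks in the family and all pairs. With Gaussian links, (15) is also necessary for nonlinear protocols.

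*Proof.* See the Appendix.

The protocol runs one observer per link. Each node combines delayed predictions from these observers, with weights given by a flow that approximates the electrical current and has exponentially small tails. For a large enough range, these tails outweigh the growth of the prediction errors.

### B. Significance of the Laplacian Eigenvalues

A spectral gap allows a simpler local protocol, which needs no memory and also applies to nonlinear components.

**Theorem 14.** Let $\theta<\mathcal S(V)$ be admissible, and let $c=s/D(\theta)$. Let $\lambda_2,\lambda_N$ be the extreme nonzero eigenvalues of $L_c$, and put $W=I-L_c/\lambda_N$. Replacing $L_c^+$ in (8) by $\lambda_N^{-1}\sum_{l<r}W^l$ gives a memoryless protocol of range $r$. There is $K=K(\beta,\theta)$ such that, for $r\ge K\lambda_N/\lambda_2$, either link model and all initial states,
$$\limsup_{t\to\infty}\frac1{N^2}\sum_{i,j}\mathbb E\|x_t^{ij}\|_P^2\le\frac{4\epsilon^2\operatorname{tr}(PR_v)}{1-\beta}\,\frac{\lambda_N}{\lambda_2}.$$

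*Proof.* Use the seminorm defined by $L_c\otimes P$. Put $V_t=\sum_ec_eV^e_t$, $q_t=\sum_ec_eq_t^e$ and $\eta=(1-\lambda_2/\lambda_N)^r$. By (2), $q_t\le\theta V_t$.

The mean coupling is $-((I-W^r)\otimes GC)x_t$. So the conditional mean of $x_{t+1}$ has mean square seminorm at most $(\sqrt{\beta V_t-q_t/\theta}+\eta\sqrt{q_t})^2$. The link noise contributes at most $\sum_fc_f^2R_f(c)q_t^f/s_f$, which is at most $q_t/\theta$ by (6). Hence
$$V_{t+1}\le(\beta+2\eta\sqrt\theta+\eta^2\theta)V_t+\epsilon^2\operatorname{tr}(PR_v)\operatorname{tr}L_c .$$
Choose $K$ so that the bracket is at most $(1+\beta)/2$. The claim follows from $\operatorname{tr}L_c\le N\lambda_N$ and $N^{-2}\sum_{i,j}V_t^{ij}\le2V_t/(N\lambda_2)$. ∎

For $r=1$ this protocol is diffusive coupling. The eigenratio thus bounds the number of communication rounds that suffice, while the strength decides whether synchronization is possible.

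## V. Spatially Periodic and Vertex-Transitive Networks

When all nodes look alike, the preceding conditions become explicit. Write $R_{ij}(\mathbf 1)$ for the effective resistance with unit conductances.

**Theorem 15.** Consider a family of connected vertex-transitive graphs of degree $\Delta$ and unbounded size, with $s_e=s$ on all links.

1. Each graph has strength $\mathcal S(V)=\dfrac{s\Delta}2\,\dfrac N{N-1}$.
2. If $\theta<s\Delta/2$, then $D_{ij}(\theta)/R_{ij}(\mathbf 1)$ lies between two positive constants that depend only on $\theta,s,\Delta$. If $\theta\ge s\Delta/2$, then $D(\theta)$ is unbounded over the family.
3. For a linear component, linear protocols of one fixed range can keep the errors uniformly bounded if and only if
$$\theta_*<s\Delta/2\qquad\text{and}\qquad\operatorname{diam}=O(\log N).$$

*Proof.* See the Appendix.

### A. Torus Networks

Fix $k$ and $d$, and consider $d$-dimensional tori with equal sides and $k$ neighbors on each side along each axis. Then $\Delta=2kd$. Let the component be of class (a) or (b), with multiplicative links and linear protocols.

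* Synchronization is possible exactly when $\theta_*<kds\,N/(N-1)$.
* For $\theta_*<kds$, the optimal worst-pair error has order $N$ if $d=1$, order $\log N$ if $d=2$, and order $1$ if $d\ge3$. This follows from the classical orders of the resistances of a torus [23].
* With any fixed range, the worst-pair error grows at least exponentially in the side length, in every dimension. This follows from Theorem 13(1) and (14).

The threshold thus depends on the product $kd$, whereas the growth of the error with $N$ depends on $d$ alone. By (6), adding links never increases $D$. The optimal number of neighbors found in [3], [4] is therefore a feature of fixed-gain diffusive coupling.

### B. A Network without a Spectral Gap

The cube-connected cycles of order $l$ form a vertex-transitive graph with degree 3, size $N=l2^l$ and diameter $O(l)$. Functions of the position along the cycle show that $\lambda_2\le2-2\cos(2\pi/l)$, which tends to zero.

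For a scalar linear component with $a>1$, diffusive coupling with equal weights requires $\lambda_N/\lambda_2<(a+1)/(a-1)$. It therefore fails for large $l$, even with perfect links. By Theorem 15, a protocol of fixed range achieves size-independent error exactly when $s>\frac23(a^2-1)$.

## VI. Conclusions

One equation for effective resistances bounds the optimal synchronization error over uncertain links from both sides. For classes (a) and (b), it determines the error of every pair up to constants. For linear components on networks with bounded degrees and comparable links, one further resistance condition decides whether local communication can give size-independent error. On vertex-transitive graphs that condition is a logarithmic diameter.

Three limitations remain. For general Lur'e components there can be a gap between $\theta_*$ and the admissible numbers. The protocol of Theorem 13 is designed with knowledge of the whole graph, and its memory and message sizes grow with the network. Finally, we have not determined what nonlinear protocols can achieve against a given law of multiplicative noise.

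## Appendix

The letter $K$ denotes constants that do not depend on the network and may change between occurrences. Norms of flows and node vectors are Euclidean unless stated otherwise.

### Proof of Lemma 9

*Part 1, necessity.* Suppose $D_{ij}<\infty$. Let $U$ be the connected component of the links with $c_e>0$ that contains $i$ and $j$. All pairs in $U$ have finite distance. Hence every link inside $U$ has $c_e>0$ and
$$s_e=c_e+\theta c_eR_e(c)>\theta c_eR_e(c).\tag{16}$$
Every spanning tree of $U$ has at least $|\mathcal P|-1$ links joining different parts of a partition $\mathcal P$. Sum (16) over all links joining different parts and apply Kirchhoff's theorem. This gives $\mathcal S(U)>\theta$.

*Part 1, sufficiency.* Suppose $\mathcal S=\mathcal S(U)>\theta$, and work in the subgraph induced by $U$. Define the strictly concave function
$$H(\lambda)=\sum_f(s_f\lambda_f-e^{\lambda_f})-\theta\ln\sum_T\exp\sum_{f\in T}\lambda_f,$$
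where $T$ runs over the spanning trees.

Let $\bar\lambda\ge\max_f\lambda_f$, and let $T$ be a tree of maximum $\lambda$-weight. Let $k(z)$ be the number of components of $U$ under the links with $\lambda_f>z$. By Kruskal's algorithm, $T$ has exactly $k(z)-1$ links with $\lambda_f\le z$. By (7), $\mathcal S\,(k(z)-1)\le\sum_{\lambda_f\le z}s_f$. Integrating over $z<\bar\lambda$ gives
$$\sum_{f\in T}(\bar\lambda-\lambda_f)\le\mathcal S^{-1}\sum_fs_f(\bar\lambda-\lambda_f).$$
Keeping only this tree in $H$, we obtain
$$H(\lambda)\le\bar\lambda\Big(\sum_fs_f-\theta(|U|-1)\Big)-\sum_fe^{\lambda_f}-\Big(1-\frac\theta{\mathcal S}\Big)\sum_fs_f(\bar\lambda-\lambda_f).\tag{17}$$
The first bracket is positive. Taking $\bar\lambda=\max_f\lambda_f$ shows that $H(\lambda)\to-\infty$ as $|\lambda|\to\infty$, so $H$ has a maximizer.

At the maximizer, Kirchhoff's theorem shows that $c_f=e^{\lambda_f}$ satisfies $s_f=c_f(1+\theta R_f(c))$. Set $Z_{kl}=1+\theta R_{kl}(c)$ for pairs in $U$, and $Z_{kl}=\infty$ for all other pairs. Then $Z$ solves (6), so $D\le Z$.

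*Part 2.* For $Z=2D(\theta)$, homogeneity gives
$$1+\theta'R_{ij}(s/Z)=1+(2+1/\bar D)(D_{ij}-1)\le Z_{ij}.$$
Hence $D(\theta')\le Z$. ∎

### Reduction to Estimation

For a linear protocol on multiplicative links, Assumption 1 and induction on $t$ show that $x_t/\epsilon$ converges pathwise, as $\epsilon\to0$, to the state of the network with $\phi=0$ and $\epsilon=1$. By Fatou's lemma, it suffices to prove the lower bounds for that network. In the proofs of Theorems 10(1) and 13 we therefore take $\phi=0$, $\epsilon=1$ and $x_0=0$.

Define the uncontrolled state by $\check x^k_{t+1}=A\check x^k_t+v^k_t$ and $\check x_0=0$. Put $\check z^f_t=C\check x^f_t+\nu^f_t$, where $\nu$ is the link noise of the closed loop. Define the cone
$$\mathcal C(k,t)=\{(f,\tau):0\le\tau<t,\ \operatorname{dist}(k,f)<r(t-\tau)\}.$$
Every protocol has range $r=N$, so the next lemma also covers unrestricted protocols.

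**Lemma 16.** Under a protocol of range $r$, we have $x^k_t=\check x^k_t-\hat x^k_t$, where $\hat x^k_t$ is a function of $\check z$ on $\mathcal C(k,t)$. This function is linear if the protocol is linear. Conversely, every choice of such linear functions is realized by a linear protocol of range $r$.

*Proof.* The signal $\hat x=\check x-x$ satisfies
$$u^k_t=A\hat x^k_t-\hat x^k_{t+1},\qquad\check z^f_\tau=z^f_\tau+C\hat x^f_\tau .$$
If $(f,\tau)\in\mathcal C(k,t)$ and $l$ is an endpoint of $f$, then $\operatorname{dist}(k,l)\le r(t-\tau)$. Hence $\mathcal C(l,\tau)\subseteq\mathcal C(k,t)$. By induction on $t$, the restrictions of $z$ and $\check z$ to $\mathcal C(k,t)$ determine each other, and they do so linearly in the linear case. Range $r$ means that $u_t^k$ uses only $z$ on $\mathcal C(k,t+1)$, so both claims follow. ∎

The noises $v$ and $\nu$ are white and mutually uncorrelated. Under Assumption 7, either $\hat x$ is linear in $\check z$, or $(\check x,\check z)$ is jointly Gaussian with mean zero. In both cases, the second moment of $x^{ij}_t$ dominates the error covariance of the best linear estimator of $\check x_t^{ij}$ from $\check z$ on $\mathcal C(i,t)\cup\mathcal C(j,t)$.

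### Proof of Theorem 10(1)

Let $X^{ij}_t=\mathbb E\,x_t^{ij}(x_t^{ij})^\top$, and put
$$Z_{ij}=\sup\{z\ge0:\ X_t^{ij}\succeq z\Sigma\text{ for all large }t\}.$$
Since $X^{ij}_t\succeq2R_v\succeq\Sigma$ for $t\ge1$, we have $Z_{ij}\ge1$.

Choose finite numbers $0<Z'_e<Z_e$ and set $c_e=s_e/Z'_e$. By (5), the noise covariance of each link $e$ is at least $c_e^{-1}C\Sigma C^\top$ from some time $t_0$ on. The Kalman prediction covariance is monotone in the initial covariance and in the noise covariances. We may therefore bound it from below by starting at zero at time $t_0$ and using exactly these noise covariances.

Multiply the measurement on link $e$ by $\sqrt{c_e}$, and apply the singular value decomposition of the matrix with rows $\sqrt{c_e}\,\ell_e^\top$. The estimation problem splits along orthonormal eigenvectors $w_\lambda$ of $L_c$. For an eigenvalue $\lambda>0$, the prediction covariance obeys
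$$\Pi_{t+1}=\min_G\big[(A-GC)\Pi_t(A-GC)^\top+\lambda^{-1}GC\Sigma C^\top G^\top\big]+R_v .$$

Suppose $\Pi_t\succeq z\Sigma$ with $z\ge0$. The bracket then dominates $\min(z,\theta_*/\lambda)\,\mathcal T_{G,\theta_*}(\Sigma)$. By (3) and $R_v\succeq\Sigma/2$,
$$\Pi_{t+1}\succeq\big(\min(z,\theta_*/\lambda)+\tfrac12\big)\Sigma .$$
After finitely many steps, and from then on, $\Pi_t\succeq(\theta_*/\lambda+\frac12)\Sigma$. Thus, for all large $t$,
$$X^{ij}_t\succeq\sum_{\lambda>0}\big(w_\lambda(i)-w_\lambda(j)\big)^2\Big(\frac{\theta_*}\lambda+\frac12\Big)\Sigma=\big(1+\theta_*R_{ij}(c)\big)\Sigma .$$
Letting $Z'\uparrow Z$ gives $Z_{ij}\ge1+\theta_*R_{ij}(s/Z)$. Hence $Z\ge D(\theta_*)$, and taking traces completes the proof. ∎

### Proof of Theorem 13(1)

Fix $t\ge2$. By the reduction above, some linear estimator
$$\sum_{\tau=1}^t\sum_f\Gamma_\tau(f)\,\check z^f_{t-\tau}$$
of $\check x_t^{ij}$ has mean square error at most $J_{ij}$, where $\Gamma_\tau(f)=0$ unless $\operatorname{dist}(\{i,j\},f)<r\tau$. Define
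$$H_0(k)=(\delta_i-\delta_j)(k)\,I,\qquad H_\tau(k)=H_{\tau-1}(k)A-\sum_f\ell_f(k)\Gamma_\tau(f)C .$$
The estimation error equals
$$\sum_{\tau=0}^{t-1}\sum_kH_\tau(k)v^k_{t-1-\tau}-\sum_{\tau=1}^t\sum_f\Gamma_\tau(f)\nu^f_{t-\tau}.$$
Its terms are uncorrelated. At positive times, each link noise has covariance at least $2CR_vC^\top/s_+\succ0$. Therefore the squares of all entries of the $H_\tau$ and $\Gamma_\tau$ with $\tau\le t-1$ sum to at most $KJ_{ij}$.

Let $w$ be a complex unit vector with $Aw=aw$ and $|a|=\rho(A)$. Put $h_\tau(k)=w^*H_\tau(k)w$ and $\chi_\tau(f)=w^*\Gamma_\tau(f)Cw$. Then $h_\tau=ah_{\tau-1}-\operatorname{div}\chi_\tau$, so
$$\delta_i-\delta_j=\operatorname{div}\psi+a^{-(t-1)}h_{t-1},\qquad\psi=\sum_{\tau=1}^{t-1}a^{-\tau}\chi_\tau .$$
On the support of $\chi_\tau$ we have $e^{\alpha\operatorname{dist}(\{i,j\},f)}\le|a|^{\tau/2}$. The weighted norm of $\psi$ that appears in $R_{ij}^\alpha$ is thus at most
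$$\sum_\tau|a|^{-\tau/2}\|\chi_\tau\|\le K\sqrt{J_{ij}}.$$
We may assume $J_{ij}<\infty$. As $t\to\infty$, the term $a^{-(t-1)}h_{t-1}$ vanishes. The real part of a limit point of $\psi$ has divergence $\delta_i-\delta_j$, so $R^\alpha_{ij}\le KJ_{ij}$. ∎

### Proof of Theorem 13(2)

Necessity follows from Theorems 10(1) and 13(1).

Now assume (15), and take $\Delta\ge2$. By Lemma 9(2), there is $\theta>\theta_*$ with $D(\theta)\le\bar D<\infty$ on the whole family. Fix $G,P,\beta$ as in (2). The conductances $c=s/D(\theta)$ lie in $[s_-/\bar D,s_+]$, and $R_{ij}(c)\le\bar D/\theta$. Let $\pi$ be the uniform probability vector. The currents $\iota_k$ from the proof of Theorem 10 have divergence $\delta_k-\pi$.

*Step 1: averages of localized flows are small.* Call flows $\chi_j$, $j\in V$, *localized* if there are $K,\alpha'>0$, uniform over the family, such that for all integers $h\ge0$,
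$$\|\chi_j\mathbf 1_{\operatorname{dist}(j,\cdot)\ge h}\|\le Ke^{-\alpha'h}.$$
A link is at distance less than $h$ from at most $\Delta^h$ nodes. Split each $\chi_j$ at distance $h$ and apply the Cauchy–Schwarz inequality to the inner parts. For every probability vector $p$ this gives
$$\Big\|\sum_jp_j\chi_j\Big\|\le K\big(e^{-\alpha'h}+\Delta^{h/2}\|p\|\big).$$
Taking $h=\lfloor\log_\Delta(1/\|p\|)\rfloor$, we obtain a uniform $\alpha''>0$ such that
$$\Big\|\sum_jp_j\chi_j\Big\|\le K\|p\|^{\alpha''}.\tag{18}$$

*Step 2: there are localized flows $\Psi_k$ with divergence $\delta_k-\pi$.* Let $\psi_{kj}$ attain $R^\alpha_{kj}$, with $\psi_{kk}=0$, and put $\Psi_k=N^{-1}\sum_j\psi_{kj}$. Split $\psi_{kj}$ into its part on links at least as close to $k$ as to $j$, and the remainder.

The first parts have uniformly exponential tails around $k$, and so does their average. The remainders have such tails around $j$. By (18), their average has norm at most $KN^{-\alpha''/2}$. By (14) and (15), $N^{-1}\le Ke^{-\alpha\operatorname{diam}}$, so this norm is exponentially small in the diameter. Hence the $\Psi_k$ are localized, say with exponent $\alpha_1$.

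*Step 3: the currents can be approximated by localized flows.* Let $\Lambda=2\Delta s_+$ and $W=I-L_c/\Lambda$. This matrix is stochastic and positive semidefinite. For an integer $h_0\ge1$ put $p=W^{h_0}\delta_k$, and define
$$g_k(f)=\frac{c_f}\Lambda\,\ell_f^\top\sum_{l<h_0}W^l\delta_k,\qquad\Phi_k=g_k+\sum_jp_j\Psi_j .$$
Then $\operatorname{div}g_k=\delta_k-p$ and $\operatorname{div}\Phi_k=\delta_k-\pi$. The flow $g_k$ vanishes at distance $h_0$ or more from $k$, and $p$ is supported within distance $h_0$. Thus, for $h\ge h_0$,
$$\|\Phi_k\mathbf 1_{\operatorname{dist}(k,\cdot)\ge h}\|\le Ke^{-\alpha_1(h-h_0)}.\tag{19}$$

In the inner product $\sum_f\psi(f)\psi'(f)/c_f$, both $g_k$ and $\iota_k$ are orthogonal to the divergence-free flows. Hence $\Phi_k-\iota_k$ is the projection of $\sum_jp_j\Psi_j$ onto those flows. By (18), $\|\Phi_k-\iota_k\|$ is at most a constant times a positive power of $\|p\|$.

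For $0<\lambda\le\Lambda$ we have $(1-\lambda/\Lambda)^{2h_0}\le\Lambda/(2h_0\lambda)$. Therefore
$$\|p\|^2\le\frac1N+\frac\Lambda{2h_0}(\delta_k-\pi)^\top L_c^+(\delta_k-\pi)\le\frac1N+\frac{\Lambda\bar D}{2h_0\theta},$$
where the last step uses convexity of the quadratic form. So $\|\Phi_k-\iota_k\|$ is as small as we wish, uniformly in $k$, when $N\ge N_0$ and $h_0,N_0$ are large.

We will take $r\ge\max(h_0,N_0)$. For $N<N_0$, protocol (8) then has range $r$, and Theorem 10 applies. From now on, $N\ge N_0$.

*Step 4: the protocol.* For each link define an observer
$$o^f_{t+1}=(A-GC)o^f_t+G\check z^f_t,\qquad o^f_0=0.$$
Its error $\tilde o^f=\check x^f-o^f$ satisfies
$$\tilde o^f_{t+1}=(A-GC)\tilde o^f_t+v^f_t-G\nu^f_t .$$
Set all signals to zero at negative times. With the delay $l=l(k,f)=\lfloor\operatorname{dist}(k,f)/r\rfloor$, define
$$\hat x^k_t=\sum_f\Phi_k(f)\,A^{l}o^f_{t-l}.$$
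This uses $\check z$ only on $\mathcal C(k,t)$, so Lemma 16 provides a linear protocol of range $r$. Let $\bar x_t$ be the node average of $\check x_t$. Since $\operatorname{div}\Phi_k=\delta_k-\pi$,
$$x^k_t-\bar x_t=\sum_f\Phi_k(f)\Big(A^l\tilde o^f_{t-l}+\sum_{\tau<l}A^\tau v^f_{t-1-\tau}\Big).\tag{20}$$

Put $\omega_t=\max_{f,\,\tau<t}\mathbb E|x^f_\tau|^2$, with $\omega_0=0$. The matrix $A-GC$ is stable, and $\|\operatorname{div}\chi\|^2\le2\Delta\|\chi\|^2$ for every flow $\chi$. Together with (5), this gives for $\tau\le t$
$$\mathbb E\Big|\sum_f\chi(f)\tilde o^f_\tau\Big|^2+\mathbb E\Big|\sum_f\chi(f)v^f_\tau\Big|^2\le K\|\chi\|^2(1+\omega_t).$$

Let $\zeta^k_t=\sum_f\iota_k(f)\tilde o^f_t$. Group the links in (20) by their delay and use (19). The root mean square of $x^k_t-\bar x_t-\zeta^k_t$ is then at most
$$K\sqrt{1+\omega_t}\,\Big(\|\Phi_k-\iota_k\|+\sum_{l\ge1}(l+2)\|A\|^le^{-\alpha_1(rl-h_0)}\Big).$$
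Given $\eta\in(0,1]$, we can therefore choose first $h_0$ and $N_0$, and then $r$, so that for all pairs and times
$$\mathbb E|x^{ij}_t-\zeta^{ij}_t|^2\le\eta^2(1+\omega_t).\tag{21}$$

*Step 5: closing the loop.* The signals $\zeta^{ij}$ satisfy
$$\zeta^{ij}_{\tau+1}=(A-GC)\zeta^{ij}_\tau+v^{ij}_\tau-G\sum_f\iota_{ij}(f)\nu_\tau^f .$$
Fix $t$. For $\tau<t$, (21) and the Cauchy–Schwarz inequality give
$$\mathbb E\|GCx^f_\tau\|_P^2\le\mathbb E\|GC\zeta^f_\tau\|_P^2+K\eta(1+\omega_t).$$
Also $\sum_fM_{ij,f}\le\bar D/\theta$ by (10). Hence (11) holds for $\tau<t$, with $\zeta$ in place of $x$ and with $b=K(1+\eta\omega_t)$. By (12) and (21),
$$\mathbb E|x_t^{ij}|^2\le K_0(1+\eta\,\omega_t),$$
where $K_0\ge1$ does not depend on $\eta$, $h_0$, $N_0$ or $r$. Choose $\eta=1/(2K_0)$. Induction on $t$ gives $J_{ij}\le2K_0$. ∎

### Proof of Theorem 15

*Part 1.* The edge connectivity of a connected vertex-transitive graph equals its degree [24]. A partition into $k$ parts therefore has at least $k\Delta/2$ crossing links. The ratio in (7) is at least $\frac{s\Delta}2\frac k{k-1}$, and the partition into single nodes attains the minimum.

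*Part 2.* Suppose $D(\theta)\le\bar D<\infty$ on the family. Summing (16) over all links gives
$$s|E|(1-1/\bar D)\ge\theta(N-1).$$
Letting $N\to\infty$ shows that $\theta<s\Delta/2$.

Conversely, let $\theta<s\Delta/2$. Take the maximizer $\lambda$ of $H$ from the proof of Lemma 9, with $U=V$, and put $Z_f=se^{-\lambda_f}\ge D_f$. Apply (17) with $\bar\lambda=\ln s$, and compare with the value of $H$ at the constant vector $\ln s$. There are at most $2^{|E|}$ spanning trees, so
$$\Big(1-\frac{2\theta}{s\Delta}\Big)\,s\sum_f\ln Z_f\le(s+\theta\ln2)|E| .$$
The maximizer is unique, so $Z$ is invariant under automorphisms. Every orbit of links covers all nodes, and hence has at least $N/2=|E|/\Delta$ members. It follows that $Z_f\le K(\theta,s,\Delta)$ on every link. By (6),
$$1+\frac\theta sR_{ij}(\mathbf 1)\le D_{ij}\le1+\frac{K\theta}sR_{ij}(\mathbf 1).$$
The bound $R_{ij}(\mathbf 1)\ge1/\Delta$ completes this part.

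*Part 3.* Necessity follows from Theorem 13, part 2 and (14). For sufficiency, we show that $\operatorname{diam}\le K_1\ln N$ implies $\sup R^\alpha_{ij}<\infty$ for some $\alpha>0$. This also bounds $R_{ij}(\mathbf 1)$, so part 2 then gives (15).

Let $b(h)$ be the number of nodes in a ball of radius $h$. Since $b(h+h')\le b(h)b(h')$, we have for $1\le h\le\operatorname{diam}$
$$b(h)\ge N^{h/(2\operatorname{diam})}\ge e^{h/(2K_1)}.\tag{22}$$

From each node $j$, choose a uniform node in its ball of radius $h$, and then a uniform shortest path to that node. Let $\chi_{h,j}$ be the expected unit flow along the path. Clearly $\sum_f|\chi_{h,j}(f)|\le h$.

By transitivity, the expected number of these $N$ paths through a node is the same for all nodes. It is therefore at most $h+1$, and so $\sum_j|\chi_{h,j}(f)|\le h+1$. The Schur test gives
$$\Big\|\sum_jp_j\chi_{h,j}\Big\|\le(h+1)\|p\|.\tag{23}$$

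Start from $p^0=\delta_k$. Obtain $p^{l+1}$ by spreading the mass of $p^l$ at each node uniformly over its ball of radius $2^l$. Stop after the first stage with $2^l\ge\operatorname{diam}$, at which point $p^{l+1}=\pi$.

The flow $\sum_jp^l_j\chi_{2^l,j}$ has divergence $p^l-p^{l+1}$ and is supported within distance $2^{l+1}$ of $k$. For each stage $l\ge1$, convexity and (22) give
$$\|p^l\|\le b(2^{l-1})^{-1/2}\le e^{-2^l/(8K_1)} .$$
The sum $\Psi_k$ of these flows has divergence $\delta_k-\pi$. By (23),
$$\|e^{\alpha\operatorname{dist}(k,\cdot)}\Psi_k\|\le2e^{2\alpha}+\sum_{l\ge1}(2^l+1)\exp\Big(2^{l+1}\alpha-\frac{2^l}{8K_1}\Big).$$
For $\alpha<1/(16K_1)$, the right side is finite and independent of the graph. The flow $\Psi_i-\Psi_j$ now gives a uniform bound on $R^\alpha_{ij}$. ∎
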